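# A Short Price-Based Analysis of Sample Greedy Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the decentralised sample-based task allocation (DSTA) algorithm of Shin, Li and Segui-Gasco and gives a short, self-contained proof of their main theorem. The proof covers every sampling probability, monotone and non-monotone submodular utilities, and both complexity bounds. Each task is priced at its winning bid. Comparing two runs that differ in one sampling decision shows that the expected marginal gain left in a task-agent pair is at most a fixed multiple of the expected price of its task. Summing over an optimal allocation then gives the guarantees. The auxiliary algorithm and the evolving copy of the optimal solution used in earlier proofs are not required.

## I. Introduction

Multi-robot systems deployed for surveillance, search or monitoring must decide which robot performs which task. Since finding the best allocation is NP-hard, there is much interest in approximation algorithms that are cheap and need no central planner.

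For monotone submodular utilities, the greedy algorithm obtains half of the optimal value [1], [2], and it can be decentralised through consensus-based auctions [3]. This guarantee fails without monotonicity. Shin, Li and Segui-Gasco [4] therefore proposed DSTA, in which each agent keeps each task with probability $p$ and bids only on the tasks it has kept. For $p=1/2$, their theorem gives expected ratios of $1/2$ in the monotone case and $1/4$ in the non-monotone case.

Their proof adapts the analysis of sample greedy by Feldman, Harshaw and Karbasi [5]. The same scheme appears in the later treatment [6] and, recently, in [7, Lemma A.1]. It has three stages. First, the algorithm is replaced by an equivalent one that tosses its coins during the greedy selection. Second, a copy of the optimal solution is updated after every toss, by insertions and deletions that keep it feasible. Third, the value of the deleted elements is charged to the gains of the algorithm along the random sequence of tosses. Related algorithms that toss their coins during the selection have been analysed by mapping optimal elements to selected ones [8].

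A natural question is whether this history has to be followed at all. This paper shows that it does not. The three stages are replaced by one inequality about one task-agent pair (Lemma 1), whose proof uses one coin and has two short cases. The optimal solution is never modified, and it plays no part in the lemma.

The ingredients have precedents. Bounding losing bids by winning bids is the classical argument for $p=1$ [1], [2]. Asking whether greedy would select an element if it were added to the sample is the device of Barbosa et al. [9] for distributed submodular maximisation, and of Chan [10] for spanning forests. Proving a price inequality for each pair, with all but one random choice fixed, follows the analyses of online matching by Devanur, Jain and Kleinberg [11] and Eden et al. [12]. The odds $(1-p)/p$ of missing an optimal element already drive the proof in [5]. As in [4]–[6], non-monotonicity is handled by an inequality of Buchbinder et al. [13], which is reproved here. The contribution is the combination of these ideas in Lemma 1 and the resulting proof. The algorithm and its guarantees are not new.

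Section II fixes the notation and Section III recalls DSTA. Section IV proves the theorem. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

This section states the problem and the facts about submodular functions used in the proof.

**Definition 1 (Marginal gain and submodularity).** For a set function $f$ on a finite ground set, let $\Delta f(u|X)=f(X\cup\{u\})-f(X)$, which is zero when $u\in X$. The function is *submodular* if

$$\Delta f(u|Y)\le \Delta f(u|X)\qquad\text{whenever } X\subseteq Y \text{ and } u\notin Y. \tag{1}$$

It is *monotone* if no marginal gain is negative.

Adding the elements of a set $Y$ to a set $X$ one at a time and applying (1) gives

$$f(X\cup Y)\le f(X)+\sum_{u\in Y}\Delta f(u|X). \tag{2}$$

**Definition 2 (Task allocation [4]).** Let $\mathcal T$ be a finite set of tasks and $\mathcal A$ a finite set of agents. Agent $a$ has a submodular utility $f_a:2^{\mathcal T}\to\mathbb R_{\ge0}$ with $f_a(\emptyset)=0$. On all subsets $X$ of the set of pairs $\mathcal N=\mathcal T\times\mathcal A$, define

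$$f(X)=\sum_{a\in\mathcal A}f_a\big(\{j:(j,a)\in X\}\big).$$

An *allocation* is a subset of $\mathcal N$ in which each task appears at most once. An allocation maximising $f$ is denoted by $OPT$.

The function $f$ is non-negative and submodular, with $f(\emptyset)=0$. It is monotone if every $f_a$ is monotone.

The following known claim is needed only in the non-monotone case. Its standard proof is included for completeness.

**Claim 1 ([13, Lemma 2.2]).** Let $O\subseteq\mathcal N$ be fixed, and let $S$ be a random subset of $\mathcal N$ with $\Pr[u\in S]\le p$ for every $u$. Then $\mathbb E[f(S\cup O)]\ge(1-p)f(O)$.

*Proof:* List $\mathcal N\setminus O$ as $u_1,\dots,u_m$ so that $q_i=\Pr[u_i\in S]$ is non-increasing. Set $q_0=1$, $q_{m+1}=0$ and $O_i=O\cup\{u_1,\dots,u_i\}$. Add the elements of $S\setminus O$ to $O$ in this order. If $u_i$ is added, it joins a subset of $O_{i-1}$, so by (1) it gains at least $f(O_i)-f(O_{i-1})$. Hence

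$$\mathbb E[f(S\cup O)]\ge f(O)+\sum_{i=1}^m q_i\big(f(O_i)-f(O_{i-1})\big)=\sum_{i=0}^m(q_i-q_{i+1})f(O_i).$$

Every term of the last sum is non-negative, and the first is at least $(1-p)f(O)$. ∎

## III. Algorithm

In each round of DSTA, every agent computes its marginal gains for the unassigned tasks in its sample and submits the best one. A max-consensus protocol identifies the best submission, and the corresponding task goes to the agent that submitted it. An agent with no positive gain can withdraw, since its gains change only when it wins. Provided that the consensus converges, the team therefore executes Algorithm 1.

**Algorithm 1: DSTA [4], written for the whole team**

**Input:** the utilities $f_a$ and a probability $p\in(0,1]$

**Output:** an allocation $S$

1. Put each pair of $\mathcal N$ into the sample $\mathcal N_s$ independently with probability $p$. Set $S\leftarrow\emptyset$.
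2. Each pair $u\in\mathcal N_s$ whose task is unassigned *bids* $\Delta f(u|S)$.
3. If there is no positive bid, return $S$. Otherwise the highest bidder *wins*: add it to $S$ and go to step 2.

*Remark 1.* Ties are broken by an arbitrary fixed order on $\mathcal N$. Such a convention is implicit in [4] and explicit in [6], and Section V shows that one is needed. The proof is unchanged if the order depends on the current allocation, or is drawn at random independently of the sample.

## IV. Analysis

This section records two properties of a single run and then derives the performance guarantees.

### A. Algorithm Analysis

From now on, $S$ denotes the output. Define the *price* $\pi_j\ge0$ of task $j$ as the bid with which it was won, or as zero if it was never assigned. The winning bids telescope, so

$$\sum_{j\in\mathcal T}\pi_j=f(S). \tag{3}$$

Consider a sampled pair $u=(j,a)$ that never wins. Its last bid is at most $\pi_j$, because that bid either lost to the winning bid for $j$ or was non-positive when the algorithm stopped. By (1), its marginal gain cannot increase afterwards. Thus

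$$\Delta f(u|S)\le\pi_j\qquad\text{for every } u=(j,a)\in\mathcal N_s\setminus S. \tag{4}$$

### B. Performance Analysis

Write $P_{max}=\max(p,1-p)$, $r=|\mathcal T|$ and $n=|\mathcal T||\mathcal A|$. As in [4], complexity is measured by the number of utility evaluations.

**Theorem 1 ([4, Theorem 1]).** *Assume that the max-consensus converges. For every $p\in(0,1]$, the output of DSTA satisfies*

$$\mathbb E[f(S)]\ge\begin{cases}\dfrac{p}{p+P_{max}}\,f(OPT)&\text{if } f \text{ is monotone},\\[3mm]\dfrac{p(1-p)}{p+P_{max}}\,f(OPT)&\text{in general}.\end{cases}$$

*The expected complexity is $O(pr^2)$ for each agent and $O(pnr)$ in total.*

The complexity follows by counting, as in [4]. Every round except the last assigns a task, and nobody bids once all tasks are assigned, so bids are made in at most $r$ rounds. In each round, an agent makes at most two evaluations per sampled task, and its expected sample size is $pr$. The expected number of evaluations is therefore at most $2pr^2$ per agent and $2pnr$ in total.

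For the approximation guarantees, the next lemma gives a version of (4) in expectation that holds for every pair, sampled or not.

**Lemma 1.** *For every pair $u=(j,a)\in\mathcal N$,*

$$\mathbb E[\Delta f(u|S)]\le\frac{P_{max}}{p}\,\mathbb E[\pi_j].$$

*Proof:* Fix the sampling decisions of all other pairs. It suffices to prove the inequality conditionally on them. Two runs remain possible: the run with $u$, of probability $p$, and the run without $u$, of probability $1-p$. Removing a bid that does not win leaves the outcome of a round unchanged, so the two runs make the same selections as long as $u$ has not won.

1. *Suppose that $u$ never wins in the run with $u$.* The two runs have the same output and the same prices. By (4), $\Delta f(u|S)\le\pi_j$ in both.

2. *Suppose that $u$ wins with bid $b=\Delta f(u|X)$, where $X$ is the allocation just before it wins.* The run with $u$ ends with $\Delta f(u|S)=0$ and $\pi_j=b$. The run without $u$ also reaches $X$, so by (1) it ends with $\Delta f(u|S)\le b$. Hence
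$$\mathbb E[\Delta f(u|S)]\le(1-p)\,b\qquad\text{and}\qquad\mathbb E[\pi_j]\ge p\,b.$$

The inequality thus holds with factor $1$ in the first case and $(1-p)/p$ in the second. The larger of these is $P_{max}/p$. ∎

*Proof of Theorem 1:* Apply (2), then Lemma 1, and then (3), noting that each task appears at most once in $OPT$:

$$\begin{aligned}
\mathbb E[f(S\cup OPT)]&\le\mathbb E[f(S)]+\sum_{u\in OPT}\mathbb E[\Delta f(u|S)]\\
&\le\mathbb E[f(S)]+\frac{P_{max}}{p}\sum_{j\in\mathcal T}\mathbb E[\pi_j]\;=\;\frac{p+P_{max}}{p}\,\mathbb E[f(S)].
\end{aligned}$$

If $f$ is monotone, the left-hand side is at least $f(OPT)$. In general, it is at least $(1-p)f(OPT)$ by Claim 1, which applies because $S\subseteq\mathcal N_s$. ∎

**Corollary 1 ([4]).** *The choice $p=1/2$ maximises both guarantees, which then equal $1/2$ and $1/4$.*

*Proof:* The guarantees are $\min(p,\frac12)$ and $(1-p)\min(p,\frac12)$. Both increase on $(0,\frac12]$, and neither increases on $[\frac12,1]$. ∎

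The analysis of DSTA is now complete. The next remark shows that the two-run argument also applies in the more general setting of [5], [6].

*Remark 2.* A non-empty family $\mathcal I$ of feasible sets, closed under taking subsets, is *$k$-extendible* if the following holds: whenever $X\subseteq Y\in\mathcal I$ and $X\cup\{v\}\in\mathcal I$, the element $v$ can be feasibly inserted into $Y$ after evicting at most $k$ elements of $Y\setminus X$. Under such a constraint, the bidders are the sampled, unselected elements that can be feasibly added.

Let $w_u$ be the bid with which $u$ wins. For $u\in OPT$, let $\tau_u$ be the winning bid of the first round after which adding $u$ is infeasible. Each is zero if there is no such bid. The argument for (4) holds with $\tau_u$ in place of $\pi_j$, so the two cases of Lemma 1 give

$$\mathbb E[\Delta f(u|S)]\le\mathbb E[\tau_u]+\tfrac{1-p}{p}\,\mathbb E[w_u].$$

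Winning bids never increase, so for $\theta>0$ the set $X=\{v:w_v\ge\theta\}$ is an intermediate solution. Insert the elements of $X\setminus OPT$ into $OPT$ one at a time, never evicting a member of $X$. At most $k|X\setminus OPT|$ elements are evicted. They include every $u\in OPT$ with $\tau_u\ge\theta$, since $X\cup\{u\}$ is infeasible for such $u$. Integrating over $\theta$ gives $\sum_{u\in OPT}\tau_u\le k\sum_{v\notin OPT}w_v$. As $\sum_v w_v=f(S)$, inequality (2) yields

$$\mathbb E[f(S\cup OPT)]\le\Big(1+\max\big(k,\tfrac{1-p}{p}\big)\Big)\mathbb E[f(S)].$$

With $p=1/(k+1)$, monotonicity and Claim 1 respectively give the ratios $1/(k+1)$ and $k/(k+1)^2$ of [5].

## V. Numerical Examples

Simulations of DSTA are reported in [4]. The examples below are evaluated exactly and show the limits of Theorem 1.

### A. Monotone Case

The theorem can fail if ties are broken by inspecting the sample. Take $\mathcal T=\mathcal A=\{1,2,3\}$ and $p=1/2$. Let $f_1(X)=\min(|X|,1)$, and let $f_a(X)=|X\cap\{a\}|$ for $a=2,3$. The optimal value is $3$, and every positive bid equals $1$. Call task $a\in\{2,3\}$ *contested* if agents $1$ and $a$ both sampled it. Break ties by serving agent $1$ first, with a contested task whenever there is one.

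Let $Z$ count the agents $a\in\{2,3\}$ that sampled task $a$. The output has value $Z+1$ if no task is contested and the sample of agent $1$ is non-empty. Otherwise it has value $Z$. Its expected value is $1+(3/4)^2-1/8=23/16$, which is less than $3/2$.

### B. Non-monotone Case

Take one agent and tasks $0,1,\dots,m$, where $m\ge2$. Let $f_1(X)=2$ if $0\in X$, and $f_1(X)=|X|$ otherwise. This function is non-negative and submodular, with maximum $m$. If task $0$ is sampled, DSTA selects it and stops. Otherwise it selects the whole sample. The expected value is $2p+p(1-p)m$, so the ratio tends to $p(1-p)$ as $m\to\infty$. Deleting task $0$ leaves a monotone instance with ratio exactly $p$. Both guarantees are therefore tight for $p\le1/2$.

## VI. Conclusions and Future Work

This paper has derived the main theorem of [4] from one comparison between two runs of DSTA. A pair that would lose if sampled has no effect on the run, and its marginal gain is covered by the price of its task. A pair that would win earns its bid with probability $p$, and leaves at most that bid uncollected with probability $1-p$.

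The comparison relies on the fact that removing a losing bid changes nothing. It would be useful to determine which consensus protocols retain this property under delays or message loss, and what guarantees follow for them.

## References

[1] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, vol. 8, 1978.

[2] B. Lehmann, D. Lehmann and N. Nisan, "Combinatorial auctions with decreasing marginal utilities," *Games and Economic Behavior*, vol. 55, 2006.

[3] H.-L. Choi, L. Brunet and J. P. How, "Consensus-based decentralized auctions for robust task allocation," *IEEE Transactions on Robotics*, vol. 25, 2009.

[4] H.-S. Shin, T. Li and P. Segui-Gasco, "Sample greedy based task allocation for multiple robot systems," arXiv:1901.03258, 2019. A journal version by H.-S. Shin, T. Li, H.-I. Lee and A. Tsourdos appeared in *Swarm Intelligence*, vol. 16, pp. 233–260, 2022. Citations here refer to the arXiv version.

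[5] M. Feldman, C. Harshaw and A. Karbasi, "Greed is good: Near-optimal submodular maximization via greedy optimization," in *Proc. COLT*, 2017. arXiv:1704.01652.

[6] C. Harshaw, E. Kazemi, M. Feldman and A. Karbasi, "The power of subsampling in submodular maximization," arXiv:2104.02772, 2021.

[7] D. Joyce, "A refined analysis for matroid secretary with submodular objectives," arXiv:2610.11516, 2026.

[8] K. Han, S. Cui, T. Zhu, J. Tang, B. Wu and H. Huang, "The power of randomization: Efficient and effective algorithms for constrained submodular maximization," arXiv:2106.07116, 2021.

[9] R. da Ponte Barbosa, A. Ene, H. L. Nguyen and J. Ward, "The power of randomization: Distributed submodular maximization on massive datasets," in *Proc. ICML*, 2015. arXiv:1502.02606.

[10] T. M. Chan, "Backwards analysis of the Karger–Klein–Tarjan algorithm for minimum spanning trees," *Information Processing Letters*, vol. 67, 1998.

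[11] N. R. Devanur, K. Jain and R. D. Kleinberg, "Randomized primal-dual analysis of RANKING for online bipartite matching," in *Proc. SODA*, 2013.

[12] A. Eden, M. Feldman, A. Fiat and K. Segal, "An economic-based analysis of RANKING for online bipartite matching," arXiv:1804.06637, 2018.

[13] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, "Submodular maximization with cardinality constraints," in *Proc. SODA*, 2014.
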